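# Assignable Target Systems and Decoupling by Dynamic State Feedback for Parabolic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gehring, Schwämmle, Irscheid and Deutscher recently showed that dynamic state feedback can assign an equi-diffusive target system to diffusion-reaction equations with strictly ordered diffusion coefficients. This paper treats one-dimensional systems with full Robin actuation at one boundary, bounded advection and reaction matrices, and a Lipschitz symmetrizable diffusion matrix whose eigenvalues may cross. Within this class, a growth condition on the transfer matrices is necessary and sufficient for a target to be assignable with the same output at the unactuated boundary. The condition determines the shortest attainable length of each decoupled channel and shows when static feedback suffices. For strictly ordered $C^2$ diffusion coefficients and no advection, static decoupling is possible if and only if the reaction matrix and the coupling matrix at the unactuated boundary are upper triangular.

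**Keywords:** Parabolic systems, dynamic controllers, decoupling, backstepping, distributed-parameter systems

## I. INTRODUCTION

Backstepping stabilizes a boundary controlled system by mapping it into a target system with known behavior [2]. Coupled parabolic equations were treated in [3] for constant coefficients and in [4], [5] for spatially varying, mutually different diffusion coefficients. In the latter designs, the target contains coupling terms dictated by the kernel. Feedback equivalence methods such as [6] give rapid stabilization of abstract parabolic systems, but do not prescribe an input-output behavior.

In finite dimensions, it is known which input-output behaviors can be assigned. Static decoupling is characterized in [7], and the precompensators realizable by static feedback in [8]. The essential orders of [9], [10] give the shortest integrator chains of a dynamically decoupled system. Related results for delay systems are in [11], [12]. For hyperbolic systems, dynamic backstepping controllers are designed in [13], [14], and multivariable controller forms are studied in [15], [16].

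The closest earlier work is [1]. It considers a diagonal $C^2$ diffusion matrix with $\lambda_1(z)>\dots>\lambda_n(z)$ and no advection. A dynamic extension slows every component down to $\lambda_n$. Any target with diffusion matrix $\lambda_nI$ and arbitrary reaction and boundary coupling is then assigned, which gives stability and decoupling. This leaves open whether the ordering is needed, which other targets are assignable, and when a dynamic controller is unavoidable.

These questions are answered here for Lipschitz symmetrizable diffusion matrices and bounded lower-order terms.

- Theorem 1 characterizes the assignable targets in this class and gives a controller for each of them. Corollary 1 extends the conclusion of [1, Thm. 1] to crossing coefficients, cross-diffusion and coupled advection.
- Theorem 2 characterizes the targets assignable by static feedback.
- Theorem 3 gives the shortest length of each decoupled channel and a criterion for static decoupling.
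- For diagonal diffusion without advection, Theorems 4 and 5 make these conditions explicit. If the unactuated boundary is uncoupled, the shortest lengths generically solve a longest-path problem. In the class of [1], static decoupling is equivalent to triangularity.

The construction passes through a wave equation in an auxiliary time. This idea is taken from transmutation methods [17], [18] and transformation operators [19]. We also use the power series parametrization of [20] and the classical sidewise energy and multiplier estimates for wave equations. Theorems 2 and 3 are modeled on [7]–[10].

*Notation:* A prime denotes $\partial_z$, or the derivative of a function of one variable. The unit vectors are $\mathrm e_j$, and a hat denotes the Laplace transform. The norm of $H=L^2(0,1)^n$ is $\|\cdot\|$, and spaces are complexified where needed. Constants $c>0$ may change from line to line and never depend on the spectral parameter $k$. We write $a\asymp b$ for $a/c\le b\le ca$, and set
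$$\sigma=\operatorname{Re}k,\qquad h(f)=\limsup_{k\to+\infty}k^{-1}\log|f(k)|.$$

## II. SYSTEM DESCRIPTION AND OBJECTIVE

### A. System Definition

The plant is
$$\begin{aligned}\partial_tx&=\mathcal Lx:=\Lambda(z)x''+C(z)x'+A(z)x,\\ x'(0,t)&=Q_0x(0,t),\\ \Gamma x&:=x'(1,t)-Q_1x(1,t)=u(t),\end{aligned}\tag{1}$$
with $z\in[0,1]$, state $x(z,t)\in\mathbb R^n$, input $u(t)\in\mathbb R^n$ and output $y(t)=x(0,t)$.

**Assumption 1.** The matrices $C,A$ are bounded and measurable, and $Q_0,Q_1\in\mathbb R^{n\times n}$ are arbitrary. Moreover, $\Lambda=V^{-1}D^{-2}V$ with real Lipschitz matrices $V,D$, where $V(z)$ is invertible and $D(z)$ is symmetric positive definite for all $z\in[0,1]$.

Every Lipschitz, symmetric positive definite $\Lambda$ qualifies. Let $\rho_-(z)$ and $\rho_+(z)$ be the smallest and largest eigenvalues of $D(z)$, and define
$$\ell_\pm=\int_0^1\rho_\pm\,dz,\qquad m=\int_0^1\operatorname{tr}D\,dz.\tag{2}$$
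For a scalar equation, all three numbers equal its *length* $\int_0^1\lambda^{-1/2}dz$.

Let $\mathcal D=\{x\in H^2(0,1)^n:x'(0)=Q_0x(0)\}$. On $\mathcal D$, the $H^2$ norm is equivalent to $\|x\|+\|\mathcal Lx\|$. Let $\mathcal A$ be the restriction of $\mathcal L$ to $\mathcal D\cap\ker\Gamma$.

With $W=V^\top V$, the matrix $W\Lambda$ is Lipschitz and symmetric positive definite. In the inner product weighted by $W$, the operator $-\mathcal A$ is therefore associated with an $H^1$-elliptic form, and $\mathcal A$ generates an analytic semigroup. For large $c$, zero initial state and $e^{-ct}u\in L^2(0,\infty)$, the weak solution satisfies $e^{-ct}x\in L^2(0,\infty;H^1)$. Except when such $L^2$ inputs are considered, a *solution* is continuous in $H$ for $t\ge0$, and is $C^1$ in $H$ and continuous in $H^2$ for $t>0$.

Define matrices $X$ and $U$, both even and entire in $k$, by
$$\mathcal LX=k^2X,\quad X(0,k)=I,\quad X'(0,k)=Q_0,\qquad U(k)=\Gamma X(\cdot,k).\tag{3}$$
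The transfer matrix from $u$ to $y$ is $U(\sqrt s)^{-1}$.

### B. Static State Feedback

A *static state feedback* is a law
$$u=\mathcal Kx+N\bar v\tag{4}$$
with $N$ invertible and $\mathcal K:\mathcal D\to\mathbb R^n$ linear and continuous, such that $\mathcal L$ restricted to $\ker(\Gamma-\mathcal K)$ generates a $C_0$-semigroup on $H$. This includes the usual backstepping laws, and it also admits point values of $x'$. The closed-loop transfer matrix from $\bar v$ to $y$ is $\Delta(\sqrt s)^{-1}$, where
$$\Delta(k)=N^{-1}(\Gamma-\mathcal K)X(\cdot,k).$$

### C. Dynamic State Feedback

A *target* is any system
$$\partial_t\chi=\tilde{\mathcal L}\chi,\qquad \chi'(0,t)=\tilde Q_0\chi(0,t),\qquad\tilde\Gamma\chi=\bar v\tag{5}$$
of the form (1) that has $n$ components and satisfies Assumption 1. All objects belonging to it carry a tilde. The objective is a controller under which $x$ is a bounded linear image of $\chi$ and $y=\chi(0,\cdot)$. The transfer matrix from $\bar v$ to $u$ must then be $F(\sqrt s)$, where
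$$F(k)=U(k)\tilde U(k)^{-1}.\tag{6}$$

The design has four steps:

1. The growth of $X$ and $U$ is estimated.
2. The states of each system are parametrized by output signals of a wave equation.
3. The two parametrizations are composed to map target states onto plant states.
4. This map and a right inverse of it define the controller.

## III. DESIGN OF DYNAMIC CONTROLLERS

### A. Preliminary Estimates

Two classical facts are used. They are applied to matrices entrywise.

**(F1)** Let $f$ be holomorphic with $|f|\le ce^{c|k|}$ on a half-plane $\sigma\ge\omega$, and bounded on $\sigma=\omega$. If $h(f)\le b$, then $|f|\le ce^{b\sigma}$ on the half-plane (Phragmén–Lindelöf, [21, Thm. 6.2.4]).

**(F2)** Let $f\not\equiv0$ be even and entire with $|f|\le c(1+|k|)^ce^{c|\sigma|}$. Then $f$ is the two-sided Laplace transform of a distribution whose support has convex hull $[-h(f),h(f)]$. For two such functions, $h(fg)=h(f)+h(g)$. This follows from (F1), the Paley–Wiener–Schwartz theorem and the theorem of supports [22, Thms. 7.3.1 and 4.3.3].

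**Lemma 1.** *For all $k$ and $z$,*
$$|X(z,k)|+(1+|k|)^{-1}|X'(z,k)|\le ce^{\ell_+|\sigma|}.$$
*There is $\omega\ge1$ such that, for $\sigma\ge\omega$, the matrix $U(k)$ is invertible and, uniformly in $z$,*
$$|U^{-1}|\le c|k|^{-1}e^{-\ell_-\sigma},\qquad |k||XU^{-1}|+|X'U^{-1}|\le c,\qquad|\det U|\asymp|k|^ne^{m\sigma}.$$

*Proof.* It suffices to consider $|k|\ge1$. For a solution $x\ne0$ of $\mathcal Lx=k^2x$, put $r_\pm=Vx\pm k^{-1}D^{-1}Vx'$ and $r=(r_+,r_-)$. Then $|r|\asymp|x|+|x'|/|k|$ and
$$r_\pm'=\pm kDr_\pm+O(|r|).\tag{7}$$
Since $D$ is symmetric, $|r|'\le(\rho_+|\sigma|+c)|r|$. This proves the first bound.

Now let $x\in\mathcal D$ and let $\sigma$ be large. With $\rho_0=\min\rho_-$, the ratio $\vartheta=|r_-|/|r_+|$ satisfies $\vartheta(0)\le2$ and $\vartheta'\le-2\rho_0\sigma\vartheta+c(1+\vartheta)^2$. As long as $\vartheta\le3$, this gives
$$\vartheta(z)\le2e^{-2\rho_0\sigma z}+c/\sigma.\tag{8}$$
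The right side is less than $3$, so (8) holds on $[0,1]$. Hence $|r|\asymp|r_+|$ and $|r_+|'\ge(\rho_-\sigma-c)|r_+|$. For $\zeta\le z$ we obtain
$$c^{-1}e^{\sigma\int_\zeta^z\rho_-}\le|r(z)|/|r(\zeta)|\le ce^{\sigma\int_\zeta^z\rho_+}.\tag{9}$$
Also $\vartheta(1)\le1/2$, so $|r_+(1)\pm r_-(1)|\asymp|r(1)|$ and
$$|\Gamma x|\asymp|k||r(1)|\asymp|k||x(1)|.\tag{10}$$
Invertibility and the two bounds involving $U^{-1}$ follow from (9) and (10).

Finally, let $Z$ be the matrix of the vectors $r_+$ belonging to the columns of $X$. It is invertible, and $Z'Z^{-1}=kD+O(1)$. Liouville's formula gives $|\det Z(1)|\asymp e^{m\sigma}$. By (10), $|Ua|\asymp|k||Z(1)a|$ for all $a\in\mathbb C^n$, which proves the last claim. ∎

We fix one $\omega$ for plant and target, large enough also for Lemma 3 below. Suppose that $|\sigma|\le\omega$, $\mathcal Lv-k^2v=f$ and $v(\zeta)=0$. Variation of constants in (7) gives, for $z\ge\zeta$,
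$$(1+|k|)|v(z)|+|v'(z)|\le c\big(|v'(\zeta)|+\|f\|_{L^1(\zeta,z)}\big).\tag{11}$$
For $|k|\le1$ this is Gronwall's inequality.

### B. Parametrization by the Output

Write $X(z,k)=\sum_{j\ge0}X_j(z)k^{2j}$. The columns of $X_j$ lie in $\mathcal D$, and $\mathcal LX_j=X_{j-1}$ with $X_{-1}=0$. For an even vector polynomial $g(\tau)$, set
$$\mathcal Sg=\sum_jX_j\,g^{(2j)}(0).$$

**Lemma 2.** *The map $\mathcal S$ extends to a bounded operator $L^2(0,\ell_+)^n\to H$. If $g\in H^2(0,\ell_+)^n$ and $g'(0)=0$, then*
$$\mathcal Sg\in\mathcal D,\qquad\mathcal L\mathcal Sg=\mathcal Sg'',\qquad(\mathcal Sg)(0)=g(0).\tag{12}$$
*Moreover, $\mathcal S(\cosh(k\,\cdot)a)=X(\cdot,k)a$ for $a\in\mathbb C^n$.*

*Proof.* For a real even polynomial $g$, the finite sum $x(z,\tau)=\sum_jX_j(z)g^{(2j)}(\tau)$ satisfies
$$\partial_\tau^2x=\mathcal Lx,\qquad x(\cdot,0)=\mathcal Sg,\qquad\partial_\tau x(\cdot,0)=0.$$
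Its Cauchy data at $z=0$ are $g$ and $Q_0g$. Put $q=\int_0^\tau x'$ and $r_\pm=Vx\pm D^{-1}Vq$. From $\Lambda q'=\partial_\tau x-Cq-A\int_0^\tau x$ we get
$$r_\pm'=\pm D\partial_\tau r_\pm+O\Big(|r|+\int_0^\tau|r|\Big).$$

Let $b(z)=\int_z^1\rho_+$, $E_\pm(z)=\int_0^{b(z)}|r_\pm|^2d\tau$ and $E=E_++E_-$. On differentiating, the terms at $\tau=b(z)$ are $r_\pm^\top(\pm D-\rho_+I)r_\pm\le0$. At $\tau=0$ we have $r_\pm=V\mathcal Sg$. Thus
$$E_\pm'\le\mp(V\mathcal Sg)^\top D(V\mathcal Sg)+cE.$$
Adding the two inequalities gives $E\le cE(0)$. Integrating the one for $E_+$ then gives
$$\|\mathcal Sg\|^2\le cE(0)\le c\|g\|^2_{L^2(0,\ell_+)}.$$
Even polynomials are dense in $L^2(0,\ell_+)$, so $\mathcal S$ extends.

Property (12) holds for even polynomials. In general, approximate $g''$ by even polynomials, integrate twice, and pass to the limit in the graph norm of $\mathcal L$. The last claim follows from the Taylor series of $\cosh$. ∎

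Functions on $(0,\infty)$ are inserted into $\mathcal S$ by restriction. Let $Y$ be the Hilbert space of all $g$ with $e^{-\omega\tau}g\in L^2(0,\infty)^n$. The Laplace transform identifies $Y$ with the Hardy space of the half-plane $\sigma>\omega$.

**Lemma 3.** *For $\omega$ large enough, the formula*
$$\widehat{\mathcal Of}(k)=k\big((k^2-\mathcal A)^{-1}f\big)(0)\tag{13}$$
*defines a bounded operator $\mathcal O:H\to Y$. For $f\in\operatorname{dom}\mathcal A$,*
$$(\mathcal Of)''=\mathcal O\mathcal Af,\quad(\mathcal Of)(0)=f(0),\quad(\mathcal Of)'(0)=0,\quad\|(\mathcal Of)'\|_Y\le c\|f\|_{H^1}.\tag{14}$$

*Proof.* With $Q(z)=(1-z)Q_0+zQ_1$, consider
$$\begin{aligned}\partial_\tau x&=\Lambda q'+(\Lambda Q+C)(q+Qp)+(\Lambda Q'+A)p,\\ \partial_\tau q&=x'-Qx,\qquad\partial_\tau p=x\end{aligned}\tag{15}$$
on $H\times H\times H$, with domain $H^1\times H_0^1\times L^2$. The right side is a bounded perturbation of
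$$(x,q,p)\mapsto(W^{-1}(W\Lambda q)',\,x',\,0),$$
which is skew-adjoint for the weights $(W,W\Lambda,I)$. Hence (15) generates a $C_0$-group. Take $\omega$ above its growth bound.

Real classical solutions satisfy
$$\frac d{d\tau}\int_0^1(1-z)x^\top Wq\,dz=-\tfrac12(x^\top Wx)(0,\tau)+O(\|(x,q,p)\|^2).$$
Integration against $e^{-2\omega\tau}$ bounds $\|x(0,\cdot)\|_Y$ by a constant times the norm of the initial state.

Choose the initial state $(f,0,0)$ with $f\in H^1$. Then $q=p'-Qp$, so $p\in\operatorname{dom}\mathcal A$ and $\partial_\tau^2p=\mathcal Ap$. Therefore $\hat x=k(k^2-\mathcal A)^{-1}f$, that is, $\mathcal Of=x(0,\cdot)$. Boundedness follows by density.

For $f\in\operatorname{dom}\mathcal A$, (13) gives $\widehat{\mathcal O\mathcal Af}=k^2\widehat{\mathcal Of}-kf(0)$. This proves the three identities in (14). The estimate is the trace bound for the $\tau$-derivative of the solution, whose initial state is $(0,f'-Qf,f)$. ∎

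**Lemma 4.** *We have $\mathcal S\mathcal O=I$. If $\hat g=kU(k)^{-1}\hat b$ with $b\in Y$, then $\mathcal Sg=0$.*

*Proof.* Let $\mathcal Jf$ be the solution of $\mathcal Lv=f$ with $v(0)=v'(0)=0$. Since $|\mathcal Jf(z)|\le c\int_0^z(z-\zeta)|f(\zeta)|d\zeta$, we have $\|\mathcal J^j\|\le c^j/(2j)!$.

By (12) and (14), $\mathcal B=\mathcal S\mathcal O-I$ satisfies $\mathcal Bf=\mathcal J\mathcal B\mathcal Af$ on $\operatorname{dom}\mathcal A$. For $f=e^{t\mathcal A}f_0$ with $t>0$, analyticity gives $\|\mathcal A^jf\|\le c^{j+1}j!$. Thus $\mathcal Bf=\mathcal J^j\mathcal B\mathcal A^jf\to0$. Such $f$ are dense, so $\mathcal B=0$.

For $|\kappa|<\omega<\sigma$ and $a\in\mathbb C^n$, direct substitution shows
$$(k^2-\mathcal A)^{-1}X(\cdot,\kappa)a=\frac{X(\cdot,\kappa)a-X(\cdot,k)U(k)^{-1}U(\kappa)a}{k^2-\kappa^2}.$$
Hence
$$\mathcal OX(\cdot,\kappa)a=\cosh(\kappa\,\cdot)a-g_{\kappa,a},\qquad\hat g_{\kappa,a}=kU(k)^{-1}\frac{U(\kappa)a}{k^2-\kappa^2}.\tag{16}$$
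Applying $\mathcal S$ gives $\mathcal Sg_{\kappa,a}=0$. Since $\det U$ has isolated zeros, the second claim holds for $b=\sinh(\kappa\,\cdot)d$, for all $d\in\mathbb C^n$ and all but finitely many $|\kappa|<\omega$.

These functions span a dense subspace of $Y$. Indeed, if $b_0$ is orthogonal to them, analytic continuation to imaginary $\kappa$ shows that the integrable function $e^{-2\omega\tau}b_0$ has zero sine transform. By Lemma 1, the map $b\mapsto g$ is bounded on $Y$, so the claim holds for all $b$. ∎

### C. State Transformation

Define the real bounded operators
$$T=\mathcal S\tilde{\mathcal O},\qquad R=\tilde{\mathcal S}\mathcal O$$
on $H$. They take the place of the backstepping transformations.

**Lemma 5.** *If $h(F)\le0$, then $F$ is bounded on $\sigma\ge\omega$, and*
$$\begin{aligned}&T\chi\in\mathcal D,\quad\mathcal LT\chi=T\tilde{\mathcal L}\chi,\quad(T\chi)(0)=\chi(0)&&(\chi\in\tilde{\mathcal D}),\\&Rf\in\tilde{\mathcal D},\quad\tilde{\mathcal L}Rf=R\mathcal Af&&(f\in\operatorname{dom}\mathcal A),\\&TR=I.\end{aligned}\tag{17}$$

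*Proof.* Lemma 1 gives $|F|\le ce^{\ell_+\sigma}$ for $\sigma\ge\omega$, so $F$ is bounded by (F1).

Use (16) for the target. Its remainder has a transform of the form
$$k\tilde U^{-1}\hat b=kU^{-1}(F\hat b),\qquad b\in Y.$$
Since $F\hat b$ is again in the Hardy space, $\mathcal S$ annihilates this remainder by Lemma 4. Therefore $T\tilde X(\cdot,\kappa)=X(\cdot,\kappa)$ for $|\kappa|<\omega$. Comparing Taylor coefficients gives $T\tilde{\mathcal S}=\mathcal S$ on even polynomials, and then everywhere by density. Hence $TR=\mathcal S\mathcal O=I$.

The second line of (17) follows from (12) and (14). So does the first line for $\chi\in\operatorname{dom}\tilde{\mathcal A}$. The first line also holds for the columns of $\tilde X(\cdot,\kappa)$. If $\tilde U(\kappa)$ is invertible, these span a complement of $\operatorname{dom}\tilde{\mathcal A}$ in $\tilde{\mathcal D}$. ∎

### D. Dynamic Controller

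The controller is a copy of the target, driven by the plant state through a gain $\gamma\in\mathbb R$:
$$\begin{aligned}\partial_t\xi&=\tilde{\mathcal L}\xi+\gamma R(x-T\xi),\\ \xi'(0,t)&=\tilde Q_0\xi(0,t),\\ \tilde\Gamma\xi&=\bar v-\tilde\Gamma R(x-T\xi),\\ u&=\Gamma T\xi.\end{aligned}\tag{18}$$
The last equation and (1) give $x-T\xi\in\operatorname{dom}\mathcal A$, so the third equation is meaningful by (17). Introduce the coordinates
$$\varepsilon=x-T\xi,\qquad\chi=\xi+R\varepsilon.\tag{19}$$

**Theorem 1 (Assignability and closed-loop stability).** *Let plant and target satisfy Assumption 1. The following are equivalent.*

1. *$h(F)\le0$.*
2. *There are bounded operators $T,R$ on $H$ that satisfy (17).*
3. *There is $t_0>0$ such that, for each $j$, the output of the target for $\bar v\equiv\mathrm e_j$ equals on $(0,t_0)$ the output of the plant for some $u\in L^2(0,t_0)^n$. Both systems start from zero.*

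*If these conditions hold, (19) is a boundedly invertible transformation of the closed loop (1), (18) into the target (5) together with $\dot\varepsilon=(\mathcal A-\gamma)\varepsilon$. For all initial states in $H\times H$ and all $\bar v\in C^2$, the closed loop has a unique solution, and*
$$x(\cdot,t)=T\chi(\cdot,t),\qquad y(t)=\chi(0,t).\tag{20}$$
*If $\|e^{t\tilde{\mathcal A}}\|\le ce^{-\mu t}$, $\bar v=0$ and $\gamma$ is large enough, then*
$$\|x(\cdot,t)\|+\|\xi(\cdot,t)\|\le ce^{-\mu t}\big(\|x(\cdot,0)\|+\|\xi(\cdot,0)\|\big).$$

*Proof.* The implication 1 ⇒ 2 is Lemma 5.

2 ⇒ 1. By (17), $T\tilde X$ solves the initial value problem (3), so $T\tilde X=X$. The map $T:\tilde{\mathcal D}\to\mathcal D$ is continuous in the graph norms. Hence $F=\Gamma T\tilde X\tilde U^{-1}=O(|k|)$ by Lemma 1.

1 ⇒ 3. By Lemma 5, $F(\sqrt s)\mathrm e_j/s$ lies in the Hardy space of $\operatorname{Re}s>\omega^2$. Its inverse transform is the required input.

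3 ⇒ 1. Extend $u$ by zero. The two outputs lie in an exponentially weighted $L^2$ space and agree on $(0,t_0)$. As $s\to+\infty$, therefore,
$$\tilde U(\sqrt s)^{-1}\mathrm e_j/s=U(\sqrt s)^{-1}\hat u(s)+O(e^{-st_0}).$$
Multiplication by $sU(\sqrt s)=O(s^{3/2}e^{\ell_+\sqrt s})$ gives $F(\sqrt s)\mathrm e_j=O(s)$. Thus $h(F)\le0$.

Now assume these conditions. Since $TR=I$, the inverse of (19) is $x=T\chi$, $\xi=\chi-R\varepsilon$. By (17), the transformation also maps
$$\{(x,\xi)\in\mathcal D\times\tilde{\mathcal D}:\Gamma x=\Gamma T\xi\}$$
isomorphically onto the pairs $(\chi,\varepsilon)\in\tilde{\mathcal D}\times\operatorname{dom}\mathcal A$. In the new coordinates, the closed loop reads
$$\begin{aligned}\dot\varepsilon&=\mathcal Lx-T\tilde{\mathcal L}\xi-\gamma TR\varepsilon=(\mathcal A-\gamma)\varepsilon,\\ \dot\chi&=\tilde{\mathcal L}\xi+\gamma R\varepsilon+R(\mathcal A-\gamma)\varepsilon=\tilde{\mathcal L}\chi,\qquad\tilde\Gamma\chi=\bar v.\end{aligned}$$
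Both systems are uniquely solvable. For the second, subtract the lifting $\tilde X(\cdot,\omega)\tilde U(\omega)^{-1}\bar v$ and use the analytic semigroup. Equation (20) follows from the inverse transformation and (17). The decay estimate holds once $\gamma-\mu$ exceeds the growth bound of $\mathcal A$. ∎

We call such a target *assignable*. Condition 3 does not refer to a controller. If $h(F)>0$, then no controller producing locally square integrable inputs reproduces the step responses of the target, even on a short interval. This includes nonlinear and time-varying controllers.

**Corollary 1.** *Under Assumption 1, every target with $\tilde\ell_-\ge\ell_+$ is assignable. In particular, this holds for $\tilde\Lambda(z)=\lambda_{\min}(\Lambda(z))I$ with arbitrary bounded $\tilde C,\tilde A$ and arbitrary $\tilde Q_0,\tilde Q_1$.*

*Proof.* Lemma 1 gives $h(F)\le\ell_+-\tilde\ell_-$. The function $\lambda_{\min}(\Lambda)=\rho_+^{-2}$ is Lipschitz, and for this choice $\tilde\ell_-=\ell_+$. ∎

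For strictly ordered coefficients, the corollary covers all targets of [1]. The choice $\tilde\Lambda=\ell_+^{-2}I$, $\tilde A=-\mu I$, $\tilde C=\tilde Q_0=\tilde Q_1=0$ decouples every plant satisfying Assumption 1 and gives the decay rate $\mu$.

*Remark 1.* By (20), the modes of $\varepsilon$ do not appear in the plant state. They can be removed by using a controller state $w\in\ker T$ with
$$\dot w=(I-RT)\tilde{\mathcal L}(Rx+w),\qquad Rx+w\in\tilde{\mathcal D},\qquad\tilde\Gamma(Rx+w)=\bar v.$$
The last two conditions determine $u$ implicitly and correspond to the transmission and boundary conditions in [1]. The map $(x,w)\mapsto\chi=Rx+w$ is an isomorphism of $H\times\ker T$ onto $H$, with inverse $\chi\mapsto(T\chi,(I-RT)\chi)$. By (17), it transforms this reduced closed loop into exactly (5).

**Theorem 2 (Static assignment).** *Under Assumption 1, a static state feedback gives the transfer matrix of the target if and only if $h(F)\le0$ and $m=\tilde m$. In that case $F$ and $F^{-1}$ are bounded on $\sigma\ge\omega$, $R=T^{-1}$, and the feedback*
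$$u=\mathcal Kx+\bar v,\qquad\mathcal K=\Gamma-\tilde\Gamma R,$$
*makes $\chi=Rx$ solve (5). If also $\tilde\Lambda=\Lambda$ and $\tilde C=C$, then $\mathcal K$ is continuous in the $H^1$ norm.*

*Proof.* We first show that every feedback (4) satisfies
$$|\Delta U^{-1}|+|U\Delta^{-1}|=O(k^2),\qquad k\to+\infty.\tag{21}$$
The first term is estimated by Lemma 1. Let $\mathcal A_{\rm cl}$ be the closed-loop generator. For large real $k$, the number $k^2$ is not an eigenvalue of $\mathcal A_{\rm cl}$, so $\Delta(k)$ is invertible. For a fixed large $k_0$, the functions $x_k=X(\cdot,k)\Delta(k)^{-1}a$ satisfy
$$x_k=x_{k_0}+(k_0^2-k^2)(k^2-\mathcal A_{\rm cl})^{-1}x_{k_0}.$$
They are bounded in $H$ by the Hille–Yosida estimate. Hence $\Gamma x_k=O(k^2)$, which proves (21).

If $\Delta=\tilde U$, then (21) gives $h(F)\le0$ and $h(F^{-1})\le0$. The determinant estimate of Lemma 1 then forces $m=\tilde m$.

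Conversely, let $h(F)\le0$ and $m=\tilde m$. Then $F$ is bounded and $|\det F|\asymp1$, so $F^{-1}$ is bounded. Lemma 5 now also applies with plant and target exchanged, which exchanges $T$ and $R$. Thus $R=T^{-1}$ maps $\mathcal D$ onto $\tilde{\mathcal D}$, and $\tilde{\mathcal L}R=R\mathcal L$. The stated feedback is the boundary condition $\tilde\Gamma Rx=\bar v$.

Finally, let $\tilde\Lambda=\Lambda$ and $\tilde C=C$. Applying (11) to $X-\tilde X$ shows that $\mathcal KX=U-\tilde U$ is bounded for $|\sigma|\le\omega$. By (F2), it is the transform of an even distribution in $H^{-1}(\mathbb R)$ supported in $[-\ell_+,\ell_+]$. Comparing Taylor coefficients shows that this distribution equals $\mathcal K\mathcal S$ on even polynomials. By density and (14),
$$|\mathcal Kf|=|\mathcal K\mathcal S\mathcal Of|\le c\|\mathcal Of\|_{H^1(0,\ell_++1)}\le c\|f\|_{H^1},\qquad f\in\operatorname{dom}\mathcal A.$$
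Hence $\mathcal K=\mathcal K_1+N_0\Gamma$, where $\mathcal K_1$ is continuous on $H^1$ and $N_0$ is a matrix. Apply this identity to $XU^{-1}$ and let $|k|\to\infty$ on $\sigma=\omega$. The left side $(U-\tilde U)U^{-1}$ tends to zero. By Lemma 1, $XU^{-1}\to0$ weakly in $H^1$. Therefore $N_0=0$. ∎

## IV. DECOUPLING

### A. Essential Lengths

In analogy with the essential orders of [9], define the *essential lengths*
$$L_j=h(U\mathrm e_j)=h(X(1,\cdot)\mathrm e_j),\qquad j=1,\dots,n.\tag{22}$$
The two expressions agree by (10), and $\ell_-\le L_j\le\ell_+$ by (9).

**Theorem 3 (Shortest channels).** *Let Assumption 1 hold.*

1. *A target consisting of $n$ uncoupled scalar systems with lengths $\tilde\ell_j$ is assignable if and only if $\tilde\ell_j\ge L_j$ for all $j$.*
2. *A target with $\tilde\Lambda=\tilde\lambda I$ is assignable if and only if $\int_0^1\tilde\lambda^{-1/2}dz\ge\max_jL_j$.*
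3. *We have $\sum_jL_j\ge m$. A static state feedback with diagonal closed-loop transfer matrix exists if and only if equality holds. Any decay rate can then be assigned as well.*

*Proof.* In case 1, $\tilde U$ is diagonal, and $|\tilde U_{jj}|\asymp ke^{\tilde\ell_jk}$ for large real $k$ by Lemma 1. Hence $h(F)=\max_j(L_j-\tilde\ell_j)$.

In case 2, $\tilde\ell_-=\tilde\ell_+$, so all singular values of $\tilde U$ are $\asymp ke^{\tilde\ell_+k}$. Hence $h(F)=\max_jL_j-\tilde\ell_+$.

For 3, Hadamard's inequality gives $m=h(\det U)\le\sum L_j$. If equality holds, Theorem 2 applies to the target $\partial_t\chi_j=L_j^{-2}\chi_j''-\mu\chi_j$ with Neumann conditions.

Conversely, let $\Delta$ be diagonal. Choose an entry $f_j$ of the $j$th column of $U$ with $h(f_j)=L_j$. By (21),
$$|f_1\cdots f_n|\le ck^{2n}|\det\Delta|\le ck^{4n}|\det U|$$
for large real $k$. Now (F2) gives $\sum L_j=h(f_1\cdots f_n)\le m$. ∎

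Thus $\sum L_j-m$ is the least total length that a decoupled target must add to the plant.

### B. Diagonal Diffusion Matrices

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $C=0$. Take $V=I$ and put
$$\rho_i=\lambda_i^{-1/2},\qquad\phi_i(z)=\int_0^z\rho_i,\qquad\ell_i=\phi_i(1).$$

Fix relatively open sets $\Omega_{il}\subset[0,1]$ for $i\ne l$. Let $\mathcal E$ be the Banach space of continuous matrices $A$ with $A_{il}=0$ outside $\Omega_{il}$ for $i\neq l$.

A *path from $j$* is a piecewise constant map $\iota:[0,1]\to\{1,\dots,n\}$ with $\iota(0)=j$ and finitely many jumps, all in $(0,1)$. A jump from $l$ to $i$ is allowed only in $\Omega_{il}$. The length of the path is $\int_0^1\rho_{\iota(z)}(z)\,dz$. Let $P_j$ be the supremum of these lengths.

**Theorem 4 (Longest paths).** *Let $\Lambda$ be diagonal, positive and Lipschitz, let $C=0$, and let $Q_0$ be diagonal. Then $L_j\le P_j$ for all $A\in\mathcal E$. Equality holds if $A_{il}<0$ on $\Omega_{il}$ for all $i\ne l$. It also holds for all $A$ outside a meagre subset of $\mathcal E$.*

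*Proof.* Let $k\ge1$ be real. Let $p_i$ and $K_i(\cdot,\zeta)$ solve $\lambda_iv''+A_{ii}v=k^2v$, with Cauchy data $(1,(Q_0)_{ii})$ at $0$ and $(0,1/\lambda_i(\zeta))$ at $\zeta$, respectively. Iterating the variation of constants formula gives
$$\sum_iX_{ij}(1,k)=\sum_{N\ge0}\ \sum_{i_1,\dots,i_N}\ \int_{0<z_1<\dots<z_N<1}p_j(z_1)\prod_{\nu=1}^N\big(-A_{i_\nu i_{\nu-1}}(z_\nu)\big)K_{i_\nu}(z_{\nu+1},z_\nu)\,dz.\tag{23}$$
Here $i_0=j$, $i_\nu\ne i_{\nu-1}$ and $z_{N+1}=1$. The terms with $i_N=i$ add up to $X_{ij}(1,k)$.

By (7), $|p_j(z)|\le ce^{k\phi_j(z)}$ and $|K_i(z,\zeta)|\le ce^{k(\phi_i(z)-\phi_i(\zeta))}$. A nonzero integrand corresponds to a path. The terms of order $N$ are therefore bounded in total by $c^{N+1}e^{kP_j}/N!$. Hence $|X(1,k)\mathrm e_j|\le ce^{kP_j}$. This bound is uniform on bounded subsets of the complexification of $\mathcal E$.

Assume the sign condition. For large $k$, choose $\eta>\max_i|(Q_0)_{ii}|$ with $(k^2-A_{ii})/\lambda_i\ge\eta^2$ for all $i$. For $v=p_j$ or $v=K_i(\cdot,\zeta)$, the quantity $v'+\eta v$ is initially positive, and it is nondecreasing while it is positive and $v\ge0$. Thus $v$ stays nonnegative, and so do all integrands in (23).

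The proof of (8) and (9) applies to these scalar solutions from their respective initial points. For fixed $\delta>0$ and large $k$, it gives
$$p_j(z)\ge c^{-1}e^{k\phi_j(z)}\quad(z\ge\delta),\qquad K_i(z,\zeta)\ge(ck)^{-1}e^{k(\phi_i(z)-\phi_i(\zeta))}\quad(z-\zeta\ge\delta).$$
Given a path, keep only its term in (23) and integrate over small disjoint neighborhoods of its jump points. This shows that
$$f_k(A):=e^{-kP_j}\sum_iX_{ij}(1,k)$$
satisfies $k^{-1}\log f_k(A)\to0$. Hence $L_j=P_j$.

For the last claim, the set $\{A:L_j<P_j\}$ is covered by the closed sets
$$\mathcal E_M=\{A:|f_k(A)|\le e^{-k/M}\text{ for all }k\ge M\},\qquad M\in\mathbb N.$$
Suppose $A$ is an interior point of $\mathcal E_M$, and choose $A^*\in\mathcal E$ satisfying the sign condition. For $k\ge M$, the entire function $\theta\mapsto f_k(A+\theta(A^*-A))$ is bounded by $c$ on $|\theta|\le2$. It is bounded by $e^{-k/M}$ on a fixed segment $[0,\theta_0]$ with $0<\theta_0<1$.

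The two-constants theorem [23, Sec. 4.3] gives $|f_k(A^*)|\le c^{1-\alpha}e^{-\alpha k/M}$. Here $\alpha>0$ is the harmonic measure of the segment in the slit disc, seen from $\theta=1$. This contradicts $k^{-1}\log f_k(A^*)\to0$. Thus each $\mathcal E_M$ is nowhere dense. ∎

If all $\Omega_{il}=[0,1]$, then $P_j=\ell_+$. In this setting, the length $\ell_+$ in Corollary 1 is therefore generically optimal in every channel.

### C. Strictly Ordered Diffusion Coefficients

For the plants of [1], the static criterion can be evaluated for all coefficients. Let $n\ge2$, and let $a(z)$ and $b$ consist of the entries $2,\dots,n$ of the first columns of $A(z)$ and $Q_0$. If $b\ne0$, put $z_*=0$. Otherwise, let $z_*$ be the largest $z\in[0,1]$ such that $a=0$ almost everywhere on $[0,z]$.

**Theorem 5 (Static decoupling).** *Let $\Lambda$ be diagonal and $C^2$ with $\lambda_1>\dots>\lambda_n>0$ on $[0,1]$. Let $C=0$, let $A$ be bounded and measurable, and let $Q_0,Q_1$ be arbitrary.*

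1. *A static state feedback with diagonal closed-loop transfer matrix exists if and only if $Q_0$ and almost all $A(z)$ are upper triangular. It can then be chosen continuous on $H^1$ and with any decay rate.*
2. *For $n=2$, the essential lengths are $L_1=\phi_1(z_*)+\ell_2-\phi_2(z_*)$ and $L_2=\ell_2$.*

*Proof.* *Step 1: $L_j\ge\ell_j$.* Put $\alpha_i=(\lambda_i/\lambda_i(0))^{1/4}$. The functions $\psi=\alpha_ie^{\pm k\phi_i}$ satisfy $\psi''=(k^2\rho_i^2+\alpha_i''/\alpha_i)\psi$. For imaginary $k$, (11) therefore gives
$$X(z,k)=\operatorname{diag}\big(\alpha_i(z)\cosh(k\phi_i(z))\big)+O\big((1+|k|)^{-1}\big).\tag{24}$$
The distribution belonging to $X_{jj}(1,\cdot)$ is thus the sum of an $L^2$ function and nonzero point masses at $\pm\ell_j$. By (F2), $L_j\ge\ell_j$.

Steps 2 and 3 prove
$$L_1\ge\beta(z_*),\qquad\beta(z):=\phi_1(z)+\ell_2-\phi_2(z).\tag{25}$$
The function $\beta$ is strictly decreasing with $\beta(1)=\ell_1$. Suppose (25) fails. Then $z_*<1$, and there is $z_0\in(z_*,1)$ with $L_1<\beta(z_0)$. Write $x=X\mathrm e_1$.

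*Step 2: growth on $[0,z_0]$.* Let $k$ be real and large. Split $r$ in (7) into $r^{\rm II}=(r_{+,2},\dots,r_{+,n})$ and the remaining components $r^{\rm I}$. Then
$$|r^{\rm I}|'\le k\rho_1|r^{\rm I}|+c|r|,\qquad|r^{\rm II}|'\ge k\rho_2|r^{\rm II}|-c|r|.$$
Since $\rho_2>\rho_1$, the difference $d=|r^{\rm II}|-|r^{\rm I}|$ satisfies $d'\ge(k\rho_2-2c)d$.

If $d(z)\ge0$ at some $z\le z_0$, then $d\ge0$ on $[z,1]$, and $|r^{\rm II}|'\ge(k\rho_2-2c)|r^{\rm II}|$ there. Together with (9) on $[0,z]$, this gives $|r(1)|\ge c^{-1}e^{k\beta(z_0)}$. For large $k$, that contradicts (10) and $L_1<\beta(z_0)$.

Hence $d<0$ on $[0,z_0]$, and $|r(z)|\le ce^{k\phi_1(z)}$ there. By (F2), for $z\le z_0$ the distributions belonging to $x(z,\cdot)$ and $x'(z,\cdot)$ are supported in $[-\phi_1(z),\phi_1(z)]$.

*Step 3: the coupling vanishes beyond $z_*$.* Let $J=(z_*,z_1)$ with $z_*<z_1\le z_0$, and let $x_\flat=(x_2,\dots,x_n)$. By the definition of $z_*$, we have $x_\flat(z_*)=0$ and $x_\flat'(z_*)=b$. Put $M=|b|+\|a\|_{L^1(J)}$. For imaginary $k$, (11) applied to the last $n-1$ equations gives $|x_\flat|\le cM/(1+|k|)$ on $J$.

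For $i\ge2$, let $\psi_i=\alpha_ie^{-k\phi_i}$ and $w_i(k)=(\psi_ix_i'-\psi_i'x_i)(z_1)$. By Step 2, $w_i$ is the transform of a distribution supported in $[\tau_i,\infty)$, where $\tau_i=\phi_i(z_1)-\phi_1(z_1)>0$. On the other hand,
$$(\psi_ix_i'-\psi_i'x_i)'=-\psi_i\big((Ax)_i/\lambda_i+x_i\alpha_i''/\alpha_i\big).$$
Integrate over $J$ and use (24) for $x_1$. Since $b=0$ unless $z_*=0$, we obtain for imaginary $k$
$$w_i=b_i-\int_Jf_i\,\big(e^{-k(\phi_i-\phi_1)}+e^{-k(\phi_i+\phi_1)}\big)dz+O\Big(\frac M{1+|k|}\Big),\tag{26}$$
where $f_i=\alpha_1\alpha_iA_{i1}/(2\lambda_i)$ and $b_i=(Q_0)_{i1}$.

By a change of variables, the two parts of the integral are the transforms of functions $g_i^-$ and $g_i^+$ with
$$\|g_i^\pm\|_{L^2}^2=\int_J\frac{f_i^2}{\rho_i\pm\rho_1}\,dz,\qquad\operatorname{supp}g_i^-\subset[0,\tau_i].$$
In particular, $\|g_i^+\|_{L^2}\le\theta\|g_i^-\|_{L^2}$ with $\theta<1$ independent of $z_1$. By Plancherel's theorem, the remainder in (26) is the transform of a function of $L^2$ norm at most $cM$.

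The inverse transform of (26) vanishes on $(-\infty,\tau_i)$. The constant $b_i$ contributes a point mass at $0$, and all other terms contribute $L^2$ functions. Hence $b=0$. The triangle inequality on $(0,\tau_i)$ then gives $(1-\theta)\|g_i^-\|_{L^2}\le cM$. Summing over $i$,
$$\|a\|_{L^2(J)}\le c\|a\|_{L^1(J)}\le c\sqrt{z_1-z_*}\,\|a\|_{L^2(J)},$$
with $c$ independent of $z_1$. So $a=0$ on $J$ when $z_1$ is close to $z_*$. Together with $b=0$, this contradicts the definition of $z_*$ and proves (25).

*Step 4: conclusion.* Here $m=\sum\ell_j$. By Theorem 3 and Step 1, static decoupling is possible exactly when $L_j=\ell_j$ for all $j$.

In that case (25) forces $z_*=1$, so $a=0$ and $b=0$. The last $n-1$ equations then form a system of the same kind, whose matrix solution is the lower right block of $X$. By (22) and Step 1, its essential lengths are $\ell_2,\dots,\ell_n$. Induction on $n$ shows that $A$ and $Q_0$ are upper triangular.

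Conversely, let both be upper triangular. Then $X\mathrm e_j$ involves only the first $j$ equations, and Lemma 1 for these gives $L_j\le\ell_j$. Theorems 3 and 2 apply to the target $\partial_t\chi=\Lambda\chi''-\mu\chi$ with Neumann conditions. This proves 1.

For $n=2$, we have $\ell_2\le L_2\le\ell_+=\ell_2$. The second component of $X\mathrm e_1$ vanishes on $[0,z_*]$. Use (9) for the first scalar equation on $[0,z_*]$ and for the full system on $[z_*,1]$. This gives $L_1\le\beta(z_*)$, and (25) proves 2. ∎

## V. EXAMPLES

### A. Ordered Coefficients

The simulation in [1] uses $\Lambda=\operatorname{diag}(3,2,1)$ and a matrix $A(z)$ with all entries equal to $e^z$. It shows that one particular static controller does not decouple this plant. By Theorem 5, no static state feedback (4) does.

Now take $\Lambda=\operatorname{diag}(4,1)$, $Q_0=0$ and a coefficient $A_{21}$ that vanishes exactly on $[0,4/5]$. Theorem 5 gives $L_1=3/5$ and $L_2=1$. The design of [1] lengthens the first channel from $1/2$ to $1$, which lowers its diffusion coefficient to $1$. By Theorem 3, lengthening it to $3/5$ suffices. This corresponds to the diffusion coefficient $25/9$, and no larger constant value is attainable in a decoupled target.

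### B. Crossing Coefficients

Let $\lambda_1=(1+z)^{-2}$, $\lambda_2=(2-z)^{-2}$, $C=0$ and $Q_0=0$. Let $A$ be continuous with $A_{12},A_{21}<0$. The diffusion coefficients cross at $z=1/2$, and $\ell_1=\ell_2=3/2$. Theorem 4 gives
$$L_1=L_2=\int_0^1\max(1+z,\,2-z)\,dz=\tfrac74.$$
Although the two components have equal length, static decoupling is impossible. No target with diffusion matrix $\lambda_1I$ or $\lambda_2I$ is assignable. A target with constant diffusion matrix $\tilde\lambda I$ is assignable exactly when $\tilde\lambda\le16/49$.

## VI. CONCLUDING REMARKS

For plants and targets satisfying Assumption 1, the condition $h(U\tilde U^{-1})\le0$ characterizes assignability with the output $x(0,t)$ preserved. An assignable target can be reached by static feedback exactly when its total length equals that of the plant. In the setting of Theorem 4 with full coupling, homogenization to the slowest diffusion, as proposed in [1], is generically optimal. Localized coupling can allow shorter channels, while crossing coefficients can force every channel to be lengthened.

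The controller (18) is nonlocal in space, and well-posedness is proved for the closed loop. The numerical approximation of $T$ and $R$, and the realization of the reduced controller of Remark 1 by local diffusion equations, are not addressed here.
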